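\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bu}{\bullet}
\newcommand{\ee}{\mathrm{e2e}}
\newcommand{\start}{\mathit{start}}

\title{Paying Multiplexing Only Once in Tree Networks:\\ A Proof from One Workload Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pay multiplexing only once (PMOO) theorem of Bouillard, Nikolaus and Schmitt gives the residual service of a flow that ends at the root of a discrete-time tree network of work-conserving servers, under arbitrary multiplexing. We give a short proof of this theorem, with the same hypotheses and the same conclusion. To each server we attach one number, its workload: the data in the network that this server has yet to serve. The workload obeys a single-server backlog inequality, and substituting this inequality into itself produces the PMOO formula. A weight on the cross traffic lets the same substitution produce the positive part of the formula. As a complement, for independent $(\sigma,\rho)$-constrained processes satisfying the stability condition, we derive one delay formula that covers all configurations of residual rates, without partial fractions.
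\end{abstract}

\section{Introduction}
\label{sec:intro}

Stochastic network calculus (SNC) bounds the tail of the delay of a flow by first replacing the network with one equivalent server~\cite{Chang00,Fidler06}. The usefulness of the bound depends on how this server is described. Flows that have shared a queue are in general dependent, so a description involving traffic inside the network calls for H\"older's inequality. A description involving only the external arrivals and the service processes does not, as long as these are independent.

The pay multiplexing only once (PMOO) principle provides a description of the second kind. It was established for tandems in deterministic network calculus~\cite{SZM06,BGLT08}. Bouillard, Nikolaus and Schmitt extended it to trees and bivariate processes as the main result of~\cite[Theorem~6]{BNS21}, and it was later combined with martingale techniques~\cite{Bou22}. Their proof follows the principle of the tandem proofs. It writes a service guarantee for each server in terms of the internal processes, adds these guarantees, and cancels the internal processes flow by flow. It then bounds the departures of the cross-flows, and obtains the positive part of the formula by a second argument along the flow of interest. The most recent PMOO proof that we know of treats tandems with further types of service curves, and is presented as a variant of the earlier argument~\cite[Section~5.3]{Bou26}.

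The goal of this paper is to obtain the theorem from a single inequality. We count a unit of data in the workload of a server from the moment it enters the \emph{network}, even if it is still far upstream. This workload is fed by external arrivals only, so there are no internal arrivals to eliminate. Our contributions are as follows.
\begin{itemize}
\item We prove the PMOO theorem for discrete-time trees of work-conserving servers, with the flow of interest ending at the root (Theorem~\ref{th:pmoo}). The proof iterates the workload inequality of Lemma~\ref{lem:work} and uses no other result.
\item For independent $(\sigma,\rho)$-constrained processes under the stability condition, we evaluate the resulting delay bound by one counting argument, for arbitrary residual rates (Corollary~\ref{cor:delay}).
\item Under the hypotheses of Theorem~\ref{th:pmoo}, a different choice of weights gives a service guarantee that is at least as large and that also contains the classical one for the canonical tandem (Corollary~\ref{cor:subset}).
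\end{itemize}
The two corollaries play no role in the proof of the theorem. The notion of workload is classical in queueing networks; Subsection~\ref{sec:relation} says what we borrow and compares the proofs.

\section{Network Calculus Framework}
\label{sec:framework}

We work in the model of~\cite{BNS21}. Time is discrete, bivariate functions are defined for integers $0\leq s\leq t$, and $[x]_+=\max(0,x)$.

\paragraph{Bivariate processes}
An arrival or departure process has the form $A(s,t)=\sum_{u=s+1}^t a_u$ with $a_u\geq 0$. It is therefore additive: $A(s,u)+A(u,t)=A(s,t)$.

\paragraph{Servers}
Let $S$ be a non-negative bivariate function. A system with input $A$ and output $D$ is a \emph{dynamic $S$-server} if, for all $t$,
\[
A(0,t)\;\geq\; D(0,t)\;\geq\;\min_{0\leq s\leq t}\big(A(0,s)+S(s,t)\big).
\]
A server may carry several flows. Each flow is causal, that is, its cumulative output never exceeds its cumulative input. Let $\start(t)$ be the last time $s\leq t$ at which the server is empty, so that input and output agree up to $s$ for every flow. Such a time exists, since $0$ is one. The server is a \emph{work-conserving $S$-server} if $S(t,t)=0$ and its aggregate output satisfies $D(s,t)\geq S(s,t)$ whenever $\start(t)\leq s\leq t$. The order of service among flows is arbitrary, and $S$ need not be additive.

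\paragraph{Tree networks}
There are $n$ servers, and server $j$ is a work-conserving $S_j$-server. Each $j<n$ has one successor $j^\bu\in\{j+1,\dots,n\}$. Server $n$ is the root, and we set $n^\bu=n+1$.

There are $m$ flows. Flow $i$ has the external arrival process $A_i$ and follows a path $\pi_i=\langle\pi_i(1),\dots,\pi_i(\ell_i)\rangle$ of successive servers. We write $i\in j$ if $j$ lies on $\pi_i$, and then $D_i^{(j)}$ denotes the output of flow $i$ from server $j$. The input of flow $i$ at $j$ is $A_i$ if $j=\pi_i(1)$, and $D_i^{(h)}$ if $h$ is the server before $j$ on $\pi_i$. By causality, $D_i^{(j)}(0,t)\leq A_i(0,t)$. Flow 1 is the flow of interest; it may start at any server.

\section{Tree Network Analysis with Workloads}
\label{sec:tree}

Subsection~\ref{sec:pmoo} contains the theorem and its complete proof. Subsections~\ref{sec:perf} and~\ref{sec:tandem} give the two complements, and Subsection~\ref{sec:relation} discusses earlier work.

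\subsection{The Pay-Multiplexing-Only-Once formula}
\label{sec:pmoo}

A \emph{timing} is a vector $\tau=(t_1,\dots,t_{n+1})\in\N^{n+1}$ with $t_j\leq t_{j^\bu}$ for all $j\leq n$. For a timing $\tau$, let
\[
\Psi(\tau)=\sum_{j=1}^n S_j(t_j,t_{j^\bu})-\sum_{i=2}^m A_i(t_{\pi_i(1)},t_{\pi_i(\ell_i)^\bu}).
\]

\begin{theorem}[PMOO formula {\cite[Theorem~6]{BNS21}}]
\label{th:pmoo}
In a tree network of work-conserving servers, suppose that flow 1 ends at the root $n$, and let $D_1=D_1^{(n)}$. Then the system with input $A_1$ and output $D_1$ is a dynamic $S_\ee$-server, where
\[
S_\ee(s,t)=\Big[\min\big\{\Psi(\tau)\;\big|\;\tau\text{ is a timing},\ t_{\pi_1(1)}=s,\ t_{n+1}=t\big\}\Big]_+ .
\]
\end{theorem}

Let $\lambda\in\{0,1\}$. Give flow 1 the weight $w_1=1$ and every other flow the weight $w_i=\lambda$. The \emph{workload} of server $j$ is
\[
W_j(t)=\sum_{i\in j}w_i\big(A_i(0,t)-D_i^{(j)}(0,t)\big).
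\]
This is the weighted amount of data that has entered the network and has still to be served by $j$. All terms of the sum are non-negative.

\begin{lemma}[Workload inequality]
\label{lem:work}
For every server $j$ and time $t$, with $s=\start_j(t)$,
\begin{equation}
\label{eq:work}
W_j(t)\;\leq\;\sum_{h:\,h^\bu=j}W_h(s)\;+\;\sum_{i\in j}w_iA_i(s,t)\;-\;\lambda S_j(s,t).
\end{equation}
\end{lemma}

\begin{proof}
Between $s$ and $t$, the workload $W_j$ gains $\sum_{i\in j}w_iA_i(s,t)$ and loses $\sum_{i\in j}w_iD_i^{(j)}(s,t)\geq\lambda S_j(s,t)$. At time $s$, server $j$ is empty. So the term of a flow in $W_j(s)$ is zero if the flow starts at $j$, and equals its term in $W_h(s)$ if it comes from $h$. Hence $W_j(s)\leq\sum_{h:\,h^\bu=j}W_h(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pmoo}]
Apply~\eqref{eq:work} to $W_n(t)$, then to each workload that appears on the right, until none is left. As the network is a tree, each server $j$ is used once, on an interval $(t_j,t_{j^\bu}]$. These intervals define a timing $\tau$ with $t_{n+1}=t$, which does not depend on $\lambda$. With $s=t_{\pi_1(1)}$,
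\[
A_1(0,t)-D_1(0,t)\;\leq\;W_n(t)\;\leq\;\sum_{j=1}^n\Big(\sum_{i\in j}w_iA_i(t_j,t_{j^\bu})-\lambda S_j(t_j,t_{j^\bu})\Big)\;=\;A_1(s,t)-\lambda\Psi(\tau).
\]
The equality holds because the intervals along a path are consecutive and each $A_i$ is additive. Thus $D_1(0,t)-A_1(0,s)\geq\lambda\Psi(\tau)$ for both $\lambda=0$ and $\lambda=1$, which gives
\[
D_1(0,t)\;\geq\;A_1(0,s)+[\Psi(\tau)]_+\;\geq\;A_1(0,s)+S_\ee(s,t).\qedhere
\]
\end{proof}

The other requirement for a dynamic server, $D_1(0,t)\leq A_1(0,t)$, is causality. The argument holds on every sample path and needs neither independence nor stability.

\begin{example}
In the interleaved tandem, flow 1 crosses servers $1,2,3$, flow 2 crosses servers $1,2$, and flow 3 crosses servers $2,3$. For $\lambda=1$, the three substitutions are
\begin{align*}
W_3(t_4)&\leq W_2(t_3)+(A_1+A_3-S_3)(t_3,t_4),\\
W_2(t_3)&\leq W_1(t_2)+(A_1+A_2+A_3-S_2)(t_2,t_3),\\
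W_1(t_2)&\leq (A_1+A_2-S_1)(t_1,t_2).
\end{align*}
The arrival terms add up to $A_1(t_1,t_4)+A_2(t_1,t_3)+A_3(t_2,t_4)$, so each flow is paid for once.
\end{example}

\subsection{Delay bound for independent processes}
\label{sec:perf}

Let $d(t)=\inf\{T\in\N\mid A_1(0,t)\leq D_1(0,t+T)\}$ be the virtual delay of flow 1. Fix $\theta>0$ and assume the following, where the constants $\sigma$ and $\rho$ may depend on $\theta$.
\begin{itemize}
\item[$(H_1)$] The processes $A_1,\dots,A_m,S_1,\dots,S_n$ are mutually independent.
\item[$(H_2)$] For all $i$, $j$ and $s\leq t$, $\E[e^{\theta A_i(s,t)}]\leq e^{\theta(\sigma_{A_i}+\rho_{A_i}(t-s))}$ and $\E[e^{-\theta S_j(s,t)}]\leq e^{\theta(\sigma_{S_j}-\rho_{S_j}(t-s))}$.
\item[$(H_3)$] The stability condition $\sum_{i\in j}\rho_{A_i}<\rho_{S_j}$ holds at every server $j$.
\end{itemize}
Put
\[
a=e^{\theta\rho_{A_1}},\qquad r_j=e^{-\theta(\rho_{S_j}-\sum_{1\neq i\in j}\rho_{A_i})},\qquad \sigma=\sum_{i=1}^m\sigma_{A_i}+\sum_{j=1}^n\sigma_{S_j},
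\]
and write $[z^k]F$ for the coefficient of $z^k$ in a power series $F$.

\begin{corollary}
\label{cor:delay}
Under the hypotheses of Theorem~\ref{th:pmoo} and $(H_1)$--$(H_3)$, for all $t\geq0$ and $T\geq1$,
\[
\p(d(t)\geq T)\;\leq\;\frac{e^{\theta\sigma}}{\prod_{j\notin\pi_1}(1-r_j)}\;\sum_{k\in\pi_1}\frac{a r_k}{\prod_{j\in\pi_1,\,j\geq k}(1-ar_j)}\;[z^{T-1}]\prod_{j\in\pi_1,\,j\leq k}\frac1{1-r_jz}.
\]
\end{corollary}

\begin{proof}
If $d(t)\geq T$, Theorem~\ref{th:pmoo} gives an $s$ with $A_1(0,t)>A_1(0,s)+S_\ee(s,t+T-1)$. Since $S_\ee\geq0$, we have $s<t$, and $A_1(s,t)>\Psi(\tau)$ for a timing $\tau$ with $t_{\pi_1(1)}=s$ and $t_{n+1}=t+T-1$.

Such a timing is determined by the lengths $u_j=t_{j^\bu}-t_j$. Set $u=\sum_{j\in\pi_1}u_j$, so that $t-s=u-T+1$ and $u\geq T$. For a fixed timing, the Chernoff bound and $(H_1)$--$(H_2)$ give
\[
\p\big(A_1(s,t)>\Psi(\tau)\big)\leq e^{\theta\sigma}\,a^{u-T+1}\prod_{j=1}^n r_j^{u_j}.
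\]
We sum this over all $(u_j)\in\N^n$ with $u\geq T$. Each $j\notin\pi_1$ contributes the factor $1/(1-r_j)$. Encode $(u_j)_{j\in\pi_1}$ as the non-decreasing word that contains the letter $j$ exactly $u_j$ times, and let $k$ be its $T$-th letter. The first $T-1$ letters are at most $k$ and have weights $r_j$, which gives the coefficient of $z^{T-1}$. The $T$-th letter has weight $ar_k$. The remaining letters, in any number, are at least $k$ and have weights $ar_j$, which gives $\prod_{j\in\pi_1,\,j\geq k}(1-ar_j)^{-1}$. All these geometric series converge by $(H_3)$.
\end{proof}

The union and Chernoff bounds are applied here as in~\cite{BNS21}; only the evaluation of the sum differs. That paper uses one partial fraction decomposition for distinct residual rates, another for equal rates, and a further majorization for the general case. For instance, if $r_j=r$ along $\pi_1$, the coefficient for $k=\pi_1(p)$ is $\binom{T+p-2}{T-1}r^{T-1}$, and Corollary~\ref{cor:delay} becomes their formula for equal rates.

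\subsection{Other weights and the canonical tandem}
\label{sec:tandem}

The cross-flows need not all have the same weight. For a set $J$ of servers, let
\[
\Psi_J(\tau)=\sum_{j\in J}S_j(t_j,t_{j^\bu})-\sum_{i\geq2,\ \pi_i\cap J\neq\emptyset}A_i(t_{\pi_i(1)},t_{\pi_i(\ell_i)^\bu}).
\]

\begin{corollary}
\label{cor:subset}
Under the hypotheses of Theorem~\ref{th:pmoo}, flow 1 is offered a dynamic $S^*$-server with $S^*(s,t)=\min_\tau\max_J\Psi_J(\tau)\geq S_\ee(s,t)$. The minimum is over the same timings as in that theorem.
\end{corollary}

\begin{proof}
Let $w_i=1$ if $i=1$ or $\pi_i$ meets $J$, and $w_i=0$ otherwise. The proof of Lemma~\ref{lem:work} applies with $\lambda S_j$ replaced by $S_j$ for $j\in J$ and by $0$ for $j\notin J$. The same substitution yields $D_1(0,t)-A_1(0,s)\geq\Psi_J(\tau)$, with $\tau$ independent of $J$. Taking $J=\emptyset$ and $J=\{1,\dots,n\}$ shows that $S^*\geq S_\ee$.
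\end{proof}

In the canonical tandem, flow 1 crosses all servers and flow $j+1$ crosses only server $j$. Then $\max_J\Psi_J(\tau)=\sum_j[(S_j-A_{j+1})(t_j,t_{j+1})]_+$. So $S^*$ is the (min,plus)-convolution of the residual servers of~\cite{Fidler06}, with one positive part per server.

\subsection{Relation to earlier proofs}
\label{sec:relation}

The closest argument is the proof of~\cite[Theorem~6]{BNS21}. It is elementary and takes less than a page, so the saving lies in the number of arguments needed. Three of its steps do not occur as separate steps here.
\begin{enumerate}
\item \emph{Cancelling the internal processes along every flow.} Our iteration carries one number per server. Internal processes appear only in the definition of this number and in the one-server lemma.
\item \emph{Replacing the departures of each cross-flow by its arrivals.} The workload is fed by external arrivals from the outset. A flow that leaves the network needs no treatment beyond the non-negativity of its term.
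\item \emph{Following flow 1 a second time to justify the positive part.} This is the case $\lambda=0$ of the same computation.
\end{enumerate}
Two ingredients are shared. The times $t_j$ produced by the substitution are the nested starts of backlogged periods used in~\cite{BNS21} and in the tandem proofs before it. We also regroup a double sum once, though only to join adjacent intervals of the external arrivals.

The tools themselves have a history. Without predecessors and weights, Inequality~\eqref{eq:work} is the classical backlog bound behind Lindley's recursion~\cite{Lindley52}. Counting all the work in a network that is destined for one station is standard for multiclass queueing networks; see, e.g.,~\cite{Meyn03}. Dai and Weiss~\cite{DW96} build Lyapunov functions from such quantities, and compare them across stations when one station is empty. In deterministic network calculus, Bouillard~\cite{Bou18} computes the worst-case backlog of a set of flows in a tree by a backward induction that assigns coefficients to the flows, for token-bucket arrivals and rate-latency servers. What we add is the use of Inequality~\eqref{eq:work} as the whole proof of the PMOO formula. We have not found this derivation in the literature.

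\section{Conclusion}
\label{sec:conclusion}

In a discrete-time tree of work-conserving servers, the PMOO formula is the single-server backlog bound applied to workloads and iterated from the root to the leaves. The formula contains only external arrivals because nothing else feeds a workload. Its positive part expresses the freedom to count the cross traffic or to ignore it. We have not studied whether the finer choice of weights in Corollary~\ref{cor:subset} improves stochastic delay bounds in practice.

\begin{thebibliography}{99}

\bibitem{Bou18}
A.~Bouillard.
\newblock Stability and performance guarantees in networks with cyclic dependencies.
\newblock arXiv:1810.02623, 2018.

\bibitem{Bou22}
A.~Bouillard.
\newblock Stochastic network calculus with localized application of martingales.
\newblock arXiv:2211.05657, 2022.

\bibitem{Bou26}
A.~Bouillard.
\newblock Sub-additive service curves in the Network Calculus analysis.
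\newblock arXiv:2604.18370, 2026.

\bibitem{BGLT08}
A.~Bouillard, B.~Gaujal, S.~Lagrange, and \'E.~Thierry.
\newblock Optimal routing for end-to-end guarantees using network calculus.
\newblock \emph{Performance Evaluation}, 65, 2008.

\bibitem{BNS21}
A.~Bouillard, P.~Nikolaus, and J.~Schmitt.
\newblock Unleashing the power of paying multiplexing only once in stochastic network calculus.
\newblock arXiv:2104.14215, 2021. Theorem numbers refer to the arXiv version.

\bibitem{Chang00}
C.-S.~Chang.
\newblock \emph{Performance Guarantees in Communication Networks}.
\newblock Springer, 2000.

\bibitem{DW96}
J.~G.~Dai and G.~Weiss.
\newblock Stability and instability of fluid models for reentrant lines.
\newblock \emph{Mathematics of Operations Research}, 21(1):115--134, 1996.

\bibitem{Fidler06}
M.~Fidler.
\newblock An end-to-end probabilistic network calculus with moment generating functions.
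\newblock In \emph{Proc.\ IEEE IWQoS}, 2006. arXiv:cs/0507004.

\bibitem{Lindley52}
D.~V.~Lindley.
\newblock The theory of queues with a single server.
\newblock \emph{Proceedings of the Cambridge Philosophical Society}, 48(2):277--289, 1952.

\bibitem{Meyn03}
S.~P.~Meyn.
\newblock Sequencing and routing in multiclass queueing networks, Part~II: Workload relaxations.
\newblock \emph{SIAM Journal on Control and Optimization}, 42(1):178--217, 2003.

\bibitem{SZM06}
J.~B.~Schmitt, F.~A.~Zdarsky, and I.~Martinovic.
\newblock Performance bounds in feed-forward networks under blind multiplexing.
\newblock Technical Report 349/06, University of Kaiserslautern, 2006.

\end{thebibliography}

\end{document}
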